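# Joint Reweighting in Smoothed MDPs: Realizability and Coverage Suffice for Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, a realizable value class and bounded concentrability do not suffice for offline reinforcement learning. We prove that they suffice in *smoothed* MDPs. Take any MDP, perturb its transition logits by a Gaussian field of size $\sigma$, and adjust the mean rewards so that the Q-function is unchanged. Suppose the field varies at a suitable known resolution and has a component along the value function. Then policy evaluation and policy optimization need only $\mathrm{poly}(C,H,\log|\mathcal F|)/(\sigma^2\epsilon^4)$ samples, for any finite class $\mathcal F$. No Bellman completeness, density-ratio model or pushforward coverage is assumed, and the dependence on $\sigma$ and $\epsilon$ is optimal for evaluation. For linear classes, the estimator is a reweighting method that optimizes its weights across all levels at once. Such weights incur the double-sampling bias. We show through Stein's identity that, after smoothing, this bias is bounded by moments that the estimator already controls.

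## 1 Introduction

Offline reinforcement learning (RL) evaluates or optimizes a policy from logged data, using a class $\mathcal F$ of candidate value functions. Its two basic assumptions are *realizability*, meaning that $\mathcal F$ contains the true Q-function, and *concentrability*, meaning that the data cover the relevant occupancies. Chen and Jiang (2019) conjectured that these are not enough. Foster et al. (2022) proved it: the sample complexity can be polynomial in the number of states even when $|\mathcal F|=2$.

Li and Jiang (2026) recently introduced Q-MMR, which reweights the data by moment matching and has an error bound under realizability alone. Their work brings two questions into focus.

- **Optimizing weights across levels.** Q-MMR chooses its weights greedily, and a locally optimal choice can make later weights exponentially large. Joint optimization lets a weight depend on the next state of its own sample, which causes the double-sampling bias. Li and Jiang leave open whether this obstacle can be avoided.
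- **Whether the hardness is typical.** General positive results add a further assumption (Table 1). The lower bounds show that something must be added for *some* MDPs. They do not say whether hardness survives a small change of the transition probabilities.

We address both questions by smoothed analysis (Spielman and Teng, 2004). An adversary chooses the MDP, the function class and the data distribution, and the transition probabilities are then perturbed slightly at random. The perturbation creates no new transitions and leaves deterministic ones unchanged.

Our main result (Theorem 3) is that in the smoothed MDP, a simple loss computed from single transitions controls the true squared Bellman error of every candidate. This is the property that Bellman completeness is normally assumed in order to secure. It gives polynomial sample complexity for off-policy evaluation (OPE), for offline policy optimization, and for online exploration under coverability. For linear $\mathcal F$, minimizing the loss is a jointly optimized form of Q-MMR that runs in polynomial time (Corollary 4). Section 4 proves a lower bound that matches in $\sigma$ and $\epsilon$.

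**Table 1.** What is assumed in addition to realizability and concentrability.

| Approach | Additional assumption |
|---|---|
| Fitted Q-iteration and its minimax variants (Antos et al., 2008; Chen and Jiang, 2019) | Bellman completeness |
| Marginalized importance sampling (Uehara et al., 2020; Zhan et al., 2022) | A class containing valid weights |
| Value-function tournaments (Xie and Jiang, 2021) | Pushforward coverage |
| Residual minimization (Baird, 1995) | Deterministic transitions |
| Q-MMR (Li and Jiang, 2026) | Bounded greedy weights, in place of concentrability |
| **This paper** | **Smoothed transitions** |

## 2 Preliminaries

**Finite-horizon MDPs.** The state space has finite layers $\mathcal S_1,\dots,\mathcal S_H$ of arbitrary size, and the action set is finite. We write $x=(s,a)$. Given $x$, the reward $r\in[-1,1]$ and the next state $s'$ are drawn independently. A policy $\pi$ has expected return $J(\pi)$ and level-$h$ state-action occupancy $d_h^\pi$.

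**Evaluation and control.** The class $\mathcal F$ is finite, and values are scaled so that $|f|\le 1/2$. We treat two tasks together.

- In *evaluation*, a target policy $\pi$ is given, $V_f(s)=f(s,\pi):=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$, and $Q=Q^\pi$.
- In *control*, $V_f(s)=\max_a f(s,a)$, $Q=Q^\star$, and $\pi_f$ is the greedy policy of $f$.

Set $V_f=0$ after level $H$, and let $V=V_Q$. The temporal-difference (TD) error and the Bellman error of $f$ are
$$
\zeta_f=r+V_f(s')-f(x),\qquad e_f(x)=\mathbb E[\zeta_f\mid x].
$$
Thus $|\zeta_f|\le2$, and $Q$ is the unique function with $e_Q\equiv0$.

**Smoothed MDPs.** In a realizable instance, the transitions and the choice of $Q\in\mathcal F$ determine the mean rewards. We therefore perturb the transitions and keep $Q$ fixed.

**Definition 1 (Smoothed MDP).** An adversary chooses transitions $P$, an initial distribution, a class $\mathcal F$, and $Q\in\mathcal F$. For each $h<H$, nature independently draws a centered Gaussian field $\Gamma_h(x,s')$ and sets
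$$
\widetilde P(s'\mid x)\ \propto\ P(s'\mid x)\,e^{\Gamma_h(x,s')}.
$$
The adversary then chooses any reward distributions on $[-1,1]$ with means $Q(x)-\mathbb E_{\widetilde P}[V(s')\mid x]$.

All returns, occupancies and Bellman errors below refer to the smoothed MDP. The learner knows $\mathcal F$ and a map $\psi$ from state-action pairs to unit vectors in $\mathbb R^k$. It does not know $P$ or $\Gamma$.

**Assumption 1 (Smoothing).** For some $\sigma\in(0,1]$ and each $h<H$, the following kernel is positive semidefinite:
$$
\mathrm{Cov}\big(\Gamma_h(x,s'),\Gamma_h(\bar x,\bar s')\big)-\sigma^2\langle\psi(x),\psi(\bar x)\rangle\,V(s')V(\bar s').
$$

The smallest such field is
$$
\Gamma_h(x,s')=\sigma\langle Z_h,\psi(x)\rangle V(s'),\qquad Z_h\sim N(0,I_k).\tag{1}
$$
As a running example, let $\psi$ indicate the cell of $x$ in an arbitrary partition into $k$ cells. Then (1) gives each cell a slight random preference for better or worse successors. Values, transitions and density ratios may vary arbitrarily within a cell. Section 4.1 gives fields that satisfy the assumption without being defined in terms of $V$.

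**Data.** For each $h$ we have $n\ge2$ i.i.d. tuples $(x,r,s')$ with $x\sim\mu_h$. We also have $n$ i.i.d. initial states. Samples at different levels may be dependent. The distribution $\mu_h$ may depend on $\Gamma_1,\dots,\Gamma_{h-1}$, but on no other field. This covers both transitions from fixed distributions and trajectories from a fixed, unknown Markov policy. Concentrability is measured by
$$
C^\pi=\max_h\mathbb E_{\mu_h}\big[(d_h^\pi/\mu_h)^2\big].
$$

**Assumption 2 (Spread).** $\mathbb E_{\mu_h}[\psi\psi^\top]\preceq\lambda I$ for every $h$.

For a partition, $\lambda$ bounds the data mass of each cell, so balanced cells give $\lambda\asymp1/k$. When $\mu_h$ is random, our conclusions are asserted on the event that Assumption 2 holds.

**Math notation.** $\mathbb E_h$ is expectation over a level-$h$ tuple, and $\|g\|_h^2=\mathbb E_h[g^2]$. The unsubscripted norm is Euclidean. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The letter $c$ is an absolute constant that may change between lines.

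## 3 Algorithm and Analyses

> **Algorithm 1 (Joint moment matching).** For each level $h$, define on its $n$ tuples
> $$\widehat{\mathcal L}_h(f)=\frac1n\Big\|\sum_{i=1}^n\psi(x_i)\,\zeta_{f,i}\Big\|^2 .$$
> Let $\hat f$ minimize $\widehat{\mathcal L}=\sum_h\widehat{\mathcal L}_h$ over $\mathcal F$. For evaluation, output the average $\hat J$ of $V_{\hat f}$ over the initial states. For control, output $\pi_{\hat f}$.

For a partition, the algorithm sums the TD errors within each cell and squares the sums. The loss is the V-statistic form of the kernel loss of Feng et al. (2019). Our contribution is its guarantee when $\psi$ need not represent Bellman errors or density ratios.

**Algorithm intuition.** Fix $h$ and $f$, and let
$$
D(x,s')=\zeta_f-\zeta_Q,\qquad M=\mathbb E_h[\psi D].
$$
The function $D$ does not involve the reward, and $\mathbb E[D\mid x]=e_f(x)$. Separating the diagonal terms of the loss gives
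$$
\mathbb E\big[\widehat{\mathcal L}_h(f)-\widehat{\mathcal L}_h(Q)\big]
=\underbrace{\|D\|_h^2}_{\ge\|e_f\|_h^2}
+\underbrace{2\,\mathbb E_h[D\zeta_Q]}_{\text{double-sampling bias}}
+(n-1)\|M\|^2.\tag{2}
$$
In a hard instance, the bias cancels the first term and $M=0$. Smoothing prevents both from happening together, for the following reasons.

1. The bias is a covariance: $\mathbb E[D\zeta_Q\mid x]=\mathrm{Cov}(V(s'),D\mid x)$.
2. If the transition at $x$ is tilted by $e^{gV(s')}$, this covariance is exactly the derivative of $e_f(x)$ in $g$.
3. Stein's identity turns an average derivative into a correlation with the perturbation. Under (1), this suggests $\mathbb E_h[D\zeta_Q]\approx\langle Z_h,M\rangle/\sigma$.

The last two terms of (2) should then sum to at least about $n\|M\|^2-2\sqrt k\|M\|/\sigma\ge-k/(\sigma^2n)$. Only the tilt along the *true* value function is used, so one direction of perturbation serves exponentially many candidates.

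### 3.1 Finite-Sample Guarantee

Q-MMR ensures $\mathbb E[w\zeta_Q]=0$ by forbidding the weight $w$ to depend on the next state. Our first lemma replaces that restriction. A weight may depend on the next state, provided it is balanced against $\psi$.

**Lemma 1 (Weights that see the next state).** Let Assumptions 1 and 2 hold. Fix $h$, $L\ge1$, and a function $w(x,s')\in[-2,2]$. With probability at least $1-3e^{-L}$ over the perturbation,
$$
-2\,\mathbb E_h[w\zeta_Q]\le\frac12\|w\|_h^2+\frac{c\sqrt{k+L}}{\sigma}\big\|\mathbb E_h[\psi w]\big\|+c\lambda L .
$$

The second lemma is a high-probability form of (2).

**Lemma 2 (Sampling error).** Fix the smoothed MDP, $h$, $f$ and $L\ge1$, and let Assumption 2 hold. With probability at least $1-3e^{-L}$ over the data,
$$
\widehat{\mathcal L}_h(f)-\widehat{\mathcal L}_h(Q)\ge\frac34\|D\|_h^2+2\,\mathbb E_h[D\zeta_Q]+\frac n4\|M\|^2-c\Big(\lambda L+\frac{L^2}n\Big).
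$$

Both are proved in Appendix B. Together they give the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold, and set
$$
L=\log\frac{8H|\mathcal F|}{\delta},\qquad \beta=\lambda L+\frac{k+L}{\sigma^2n}+\frac{L^2}{n}.
$$
There is an absolute constant $c_0$ such that, with probability at least $1-\delta$ over the perturbation and the data,
$$
\tfrac14\|e_f\|_h^2\le\widehat{\mathcal L}_h(f)-\widehat{\mathcal L}_h(Q)+c_0\beta\qquad\text{for all }f\in\mathcal F\text{ and all }h.\tag{3}
$$
On the same event, Algorithm 1 satisfies:

(i) for evaluation, $|\hat J-J(\pi)|\lesssim H\sqrt{C\beta}$, where $C=C^\pi$;

(ii) for control, $J(\pi^\star)-J(\pi_{\hat f})\lesssim H\sqrt{C\beta}$, where $C=\max_{f\in\mathcal F}C^{\pi_f}$.

*Proof.* Apply Lemma 1 with $w=D$, and Lemma 2, to every pair $(f,h)$. This gives
$$
\widehat{\mathcal L}_h(f)-\widehat{\mathcal L}_h(Q)\ge\frac14\|D\|_h^2+\frac n4\|M\|^2-\frac{c\sqrt{k+L}}\sigma\|M\|-c\Big(\lambda L+\frac{L^2}n\Big).
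$$
Minimizing over $\|M\|$ and using $\|D\|_h\ge\|e_f\|_h$ proves (3).

Let $J_f=\mathbb E[V_f(s_1)]$. By Hoeffding's inequality, each $J_f$ is within $\sqrt{L/n}\le\sqrt\beta$ of its empirical average. The total failure probability is at most $(6H+2)|\mathcal F|e^{-L}\le\delta$.

Since $\widehat{\mathcal L}(\hat f)\le\widehat{\mathcal L}(Q)$, summing (3) gives $\sum_h\|e_{\hat f}\|_h^2\le4c_0H\beta$. By Cauchy–Schwarz, every policy $\pi'$ satisfies
$$
\sum_h\big|\mathbb E_{d_h^{\pi'}}[e_{\hat f}]\big|\lesssim H\sqrt{C^{\pi'}\beta}.
$$
In evaluation, telescoping gives $J(\pi)-J_f=\sum_h\mathbb E_{d_h^\pi}[e_f]$, which proves (i). In control, $f(s,a)\le V_f(s)$ gives $J(\pi')-J_f\le\sum_h\mathbb E_{d_h^{\pi'}}[e_f]$, with equality for $\pi'=\pi_f$ (Xie and Jiang, 2020). Taking $\pi'=\pi_Q$ and $\pi'=\pi_{\hat f}$ and subtracting proves (ii). ∎

**Sample complexity.** Suppose $\lambda\asymp1/k$. At resolution $k\asymp CH^2L/\epsilon^2$, error $\epsilon$ is reached with
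$$
n\asymp\frac{C^2H^4L}{\sigma^2\epsilon^4}+\frac{CH^2L^2}{\epsilon^2}.\tag{4}
$$
Any larger $k$ also works, with the first term growing linearly in $k$. The number of states does not appear.

**Both parts of the loss matter.** With deterministic transitions the perturbation has no effect, and $M$ can vanish for a wrong candidate. The diagonal of the loss then does the work. With stochastic transitions the diagonal can favor a wrong candidate. Lemma 1 shows that such a candidate has a large $M$, so the off-diagonal terms reject it.

**Frequent state-action pairs.** Assumption 2 fails if one pair has data mass above $\lambda$. Such pairs are observed repeatedly and can be handled directly. Appendix B.5 exempts any known set of $K$ pairs per level from both assumptions, at the cost of adding $K/n$ to $\beta$.

### 3.2 Connection to Existing Methods

**Q-MMR with jointly optimized weights.** Consider evaluation from trajectories with features $\phi(x)\in\mathbb R^d$, $\|\phi\|\le1$. Suppose $Q=\phi^\top\theta_h^\star$ at level $h$, with $\|\theta_h^\star\|\le1/4$. Let $w_0^i=1$ and $w_h^i=\langle u_h,\psi(x_h^i)\rangle$, where $u_1,\dots,u_H$ jointly minimize
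$$
\sum_{h=1}^H\Big\|\frac1n\sum_{i=1}^n\big(w_h^i\,\phi(x_h^i)-w_{h-1}^i\,\phi(s_h^i,\pi)\big)\Big\|^2+\frac\tau n\sum_{h=1}^H\|u_h\|^2.\tag{5}
$$
Each norm in the first sum is the matching loss of Q-MMR for the unit ball of linear functions.

**Corollary 4.** Let Assumptions 1 and 2 hold. Define $\beta$ with $L=c(d\log n+\log(H/\delta))$, and take $\tau\ge\beta$. With probability at least $1-\delta$,
$$
\Big|\frac1n\sum_{h,i}w_h^ir_h^i-J(\pi)\Big|\lesssim H\sqrt{C^\pi\tau}.
$$

These weights depend on the observed next states, so the guarantee of Li and Jiang does not apply to them. The span of $\psi$ need not contain any weights that match the moments in the population. Nevertheless the bound involves only the concentrability of the real MDP, with no factor for the stability of the projected feature dynamics. Problem (5) is a ridge regression and is solved in polynomial time.

**Online exploration.** Inequality (3) can replace completeness in other algorithms. We illustrate this with optimistic exploration under coverability (Xie et al., 2023).

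First estimate each $J_f$ from $n$ initial states. In each of $T$ rounds, choose the surviving $f_t$ with the largest estimate and collect $n$ trajectories with $\pi_{f_t}$. On this batch, discard every $f$ with $\widehat{\mathcal L}(f)>\min_{\mathcal F}\widehat{\mathcal L}+c_0H\beta$.

**Corollary 5.** In control, let Assumption 1 hold, and let Assumption 2 hold for every occupancy $d_h^{\pi_f}$. Suppose $\sum_x\max_f d_h^{\pi_f}(x)\le C_{\rm cov}$ for all $h$. Define $\beta$ with $L=\log(8HT|\mathcal F|^2/\delta)$. With probability at least $1-\delta$,
$$
J(\pi^\star)-\frac1T\sum_{t=1}^TJ(\pi_{f_t})\lesssim H\sqrt{T\beta}+\frac{HC_{\rm cov}}T .
$$

## 4 Understanding the Smoothing

### 4.1 Which Perturbations Suffice

**Perturbations that do not use $V$.** Let $\Gamma_h(x,s')=\sigma_0\,\psi(x)^\top G_h\,\varphi(s')$, where $G_h$ has independent standard Gaussian entries and $\varphi$ is a feature map of any dimension. If $V=\varphi^\top\theta$ with $\|\theta\|\le B$, then $I\succeq\theta\theta^\top/B^2$. Hence Assumption 1 holds with $\sigma=\min(1,\sigma_0/B)$.

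This covers linear and kernel OPE, with $\varphi(s')=\phi(s',\pi)$. It also covers selection among a few candidates, with $\varphi=(V_f)_{f\in\mathcal F}$. In these examples the law of the perturbed transitions does not depend on which candidate is true.

**Approximate alignment.** It is enough that Assumption 1 hold with $V$ replaced by some $U$ satisfying $|U|\le1/2$ and $|U-V|\le\eta$. The proof of Lemma 1 then bounds the covariance with $U$. The rest of the bias is at most $2\eta\|D\|_h\le\|D\|_h^2/8+8\eta^2$. So the error bounds hold with $\beta+\eta^2$ in place of $\beta$.

**Fields with many scales.** Adding an independent Gaussian field preserves Assumption 1. Consider a sum of fields (1) over balanced partitions with $k=1,2,4,\dots$ cells and amplitudes $\sigma_0k^{-a}$, for a fixed $a>0$. This sum satisfies the assumptions at every scale. A single perturbation therefore gives polynomial sample complexity for every accuracy, down to the limit set by its finest partition.

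**Size of the perturbation.** For a partition and $\sigma\lesssim1/(H\sqrt{\log(kH/\delta)})$, with high probability (1) changes each transition probability by a factor of at most $e^{1/H}$. Every occupancy then changes by a factor of at most $e$. Concentrability and spread may thus be assumed of the original MDP.

### 4.2 A Matching Lower Bound

The rate $\epsilon^{-4}$ is slower than the $\epsilon^{-2}$ available under completeness. It cannot be improved.

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Let $\sigma\in(0,1]$, $\epsilon\in(0,1/20]$, $k\ge1$, and
$$
n\le c\max\{\sigma^{-2}\epsilon^{-4},\ \sqrt k\}.
$$
There is a family of evaluation problems with $H=2$, $|\mathcal F|=2$, $\lambda=1/k$ and $C^\pi\le8$, smoothed by (1) and sampled independently across levels. Every estimator has error at least $\epsilon$ with probability at least $1/3$ on some member of the family.

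For constant $H$, $C$, $|\mathcal F|$ and $\delta$, and at the resolution $k\asymp\epsilon^{-2}$ used in (4), the smoothed sample complexity is therefore $\Theta(\sigma^{-2}\epsilon^{-4})$. Letting $\sigma\to0$ recovers worst-case hardness. The term $\sqrt k$ shows that the perturbation must be correlated across states, since arbitrarily fine independent noise does not help.

## 5 Limitations and Future Work

Our model keeps realizability exact by moving the mean rewards together with the transitions. We do not treat misspecified classes. The learner must know a suitable $\psi$, and the perturbation must have a component close to $V$. Unlike the bound of Q-MMR, ours is not a certificate valid in every realizable MDP.

Corollary 4 answers the question of Li and Jiang in the smoothed setting, with $k$ weight parameters per level rather than one per sample. For nonlinear classes and for control, our results are statistical and assume that the loss can be minimized.

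Theorem 6 concerns independently sampled transitions. It does not settle the rate for trajectories, the dependence on $H$, $C$, $k$ and $\log|\mathcal F|$, or whether the term $\lambda L$ is necessary.

## References

- P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. ICLR, 2024.
- P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.
- D. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. J. Econometrics, 2017.
- A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. Machine Learning, 2008.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.
- K. Ball. Volumes of sections of cubes and related problems. Geometric Aspects of Functional Analysis, 1989.
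- P. Bekker. Alternative approximations to the distributions of instrumental variable estimators. Econometrica, 1994.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Mathématique, 2002.
- H. Brascamp, E. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. Adv. Math., 1976.
- J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- Y. Feng, L. Li, Q. Liu. A kernel loss for solving the Bellman equation. NeurIPS, 2019.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
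- X. Li, N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
- Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.
- D. Rothenhäusler, N. Meinshausen, P. Bühlmann, J. Peters. Anchor regression: Heterogeneous data meet causality. JRSS-B, 2021.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. JACM, 2004.
- C. Stein. Estimation of the mean of a multivariate normal distribution. Ann. Statist., 1981.
- M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.
- L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
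- R. Wang, D. P. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- T. Xie, N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. UAI, 2020.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
- W. Zhan, B. Huang, A. Huang, N. Jiang, J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022.

## Appendix A. Other Related Works

**Learning without completeness.** Jia et al. (2024) extend the worst-case hardness of OPE to trajectory data. Amortila et al. (2026) bound the error of linear OPE by a coverage parameter of the projected dynamics, which concentrability does not control. Van der Laan and Kallus (2026) model the occupancy ratio. Van der Laan et al. (2026) use either a coercivity condition or an estimated ratio. In online RL, completeness has been replaced by density-ratio realizability (Amortila et al., 2024) or by resets (Mhammedi et al., 2024). The lower bound of Wang et al. (2021) concerns feature coverage without concentrability, and our results do not address it.

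**Instrumental variables.** The coordinates of $\psi$ act as instruments. It is classical that using many instruments pulls two-stage least squares toward ordinary least squares (Bekker, 1994). Anchor regression combines the two losses deliberately (Rothenhäusler et al., 2021). In our analysis, the least-squares part identifies the directions that the instruments miss. Generic identification has also been studied qualitatively for nonparametric instruments (Andrews, 2017).

**Smoothed analysis and proof tools.** Kannan et al. (2018) show that perturbed contexts make greedy algorithms effective in linear bandits, where double sampling does not arise. The derivative formula for exponential tilts and Gaussian integration by parts (Stein, 1981) are standard. To our knowledge, their use to control the double-sampling bias is new. Our lower bound uses the planted-state technique of Foster et al. (2022).

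## Appendix B. Proofs and Additional Results for Section 3

Besides the inequalities of Hoeffding and Bernstein, we use two known results.

**Fact A (Geometric Brascamp–Lieb inequality; Brascamp and Lieb, 1976; Ball, 1989).** Let $u_j\in\mathbb R^k$ be finitely many unit vectors, and let $a_j>0$ satisfy $\sum_ja_ju_ju_j^\top\preceq I$. For $Z\sim N(0,I_k)$, $z\sim N(0,1)$ and measurable $g_j\ge0$,
$$
\mathbb E\prod_jg_j(\langle u_j,Z\rangle)^{a_j}\le\prod_j\big(\mathbb E\,g_j(z)\big)^{a_j}.
$$
The usual statement requires $\sum_ja_ju_ju_j^\top=I$. The form above follows by adding the eigenvectors of the deficit, with $g_j\equiv1$.

**Fact B (Talagrand's inequality, integrated; Bousquet, 2002).** Let $\xi_i$ be independent centered random vectors with $\|\xi_i\|\le b$ and $\sum_i\mathrm{Cov}(\xi_i)\preceq s^2I$. For $p\ge1$,
$$
\Big(\mathbb E\Big\|\sum_i\xi_i\Big\|^p\Big)^{1/p}\lesssim\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}+s\sqrt p+bp .
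$$

### B.1 Proof of Lemma 1

For $h=H$ the left side is zero, so let $h<H$. By Assumption 1, we may write $\Gamma_h$ as the field (1), with $Z=Z_h$, plus an independent Gaussian field. Condition on the latter and on all earlier levels. Exponential tilts compose, so the conditioned field can be absorbed into $P$. Now $P$ and $\mu=\mu_h$ are fixed, and $Z\sim N(0,I_k)$.

**Step 1: one state-action pair.** Fix $x$. For $z\in\mathbb R$, let $P_z\propto P(\cdot|x)e^{\sigma zV}$, and define
$$
m(z)=\mathbb E_{P_z}w,\qquad v(z)=\mathbb E_{P_z}w^2,\qquad q(z)=\mathrm{Cov}_{P_z}(V,w),\qquad b(z)=\int_0^zq .
$$
Differentiation gives $m'=\sigma q$, so $m(z)-m(0)=\sigma b(z)$.

Write $v_0=v(0)$. Since $|V|\le1/2$ and $\sigma\le1$,
$$
e^{-|z|}v_0\le v(z)\le e^{|z|}v_0,\qquad |q(z)|\le\tfrac12\sqrt{v(z)}.
$$
Let $\kappa(z)=\min\{1,e^{|z|/2}\sqrt{v_0}\}$, which is nondecreasing in $|z|$. Then $|q|\le\kappa$, $|b|\le|z|\kappa$ and $v\le4\kappa^2$.

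For a constant $a\in(0,1]$, set
$$
Y(z)=2\big(zb(z)-q(z)\big)+a\,b(z)^2-\tfrac12v(z).
$$
Let $z\sim N(0,1)$. Stein's identity gives $\mathbb E[zb(z)]=\mathbb E[q(z)]$. Hence
$$
\mathbb EY\le v_0\Big(a\,\mathbb E[z^2e^{|z|}]-\tfrac12\mathbb E[e^{-|z|}]\Big)\le-c_1v_0
$$
for suitable absolute constants $a,c_1>0$.

We also have $|Y|\le4(1+z^2)\kappa$. Using $e^u\le1+u+\tfrac12u^2e^{|u|}$, for $0<\alpha\le1/16$ we obtain
$$
\mathbb E e^{\alpha Y}\le1-\alpha c_1v_0+8\alpha^2v_0\,\mathbb E\big[(1+z^2)^2e^{|z|+(1+z^2)/4}\big].
$$
The last expectation is finite. So there is an absolute constant $\alpha>0$ with $\mathbb Ee^{\alpha Y}\le1$, whatever $x$, $P$, $V$ and $w$ are.

**Step 2: averaging over pairs.** Put $z_x=\langle Z,\psi(x)\rangle$. Write $Y_x,q_x,b_x,v_x$ for the functions of Step 1 at the pair $x$, evaluated at $z_x$. Assumption 2 lets us apply Fact A with exponents $\mu(x)/\lambda$:
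$$
\mathbb E_Z\exp\Big(\frac\alpha\lambda\sum_x\mu(x)Y_x\Big)\le1 .
$$
With probability at least $1-e^{-L}$, therefore, $\sum_x\mu(x)Y_x\le\lambda L/\alpha$.

The reward is independent of $s'$ given $x$, so $\mathbb E_h[w\zeta_Q]=\sum_x\mu(x)q_x$. Let $B=\sum_x\mu(x)b_x^2$. Rearranging the definition of $Y$ gives
$$
-2\,\mathbb E_h[w\zeta_Q]\le\frac{\lambda L}\alpha+\frac12\|w\|_h^2-aB-2\sum_x\mu(x)z_xb_x.\tag{6}
$$

**Step 3: the remaining term.** Let $M=\mathbb E_h[\psi w]$, and let $M_0$ be its value at $Z=0$. Then $M-M_0=\sigma\sum_x\mu(x)\psi(x)b_x$. Consequently,
$$
\sigma\sum_x\mu(x)z_xb_x=\langle Z,M-M_0\rangle,\qquad \|M-M_0\|\le\sigma\sqrt{\lambda B},
$$
where the inequality uses Cauchy–Schwarz and Assumption 2.

The vector $M_0$ does not depend on $Z$. With probability at least $1-2e^{-L}$, we have both $\langle Z,M_0\rangle\le\sqrt{2L}\|M_0\|$ and $\|Z\|\le\sqrt k+\sqrt{2L}$. On this event,
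$$
-2\sum_x\mu(x)z_xb_x\le\frac2\sigma\big(\sqrt k+2\sqrt{2L}\big)\|M\|+2\sqrt{2\lambda LB}.
$$
The last term is at most $aB+2\lambda L/a$. Substituting into (6) proves the lemma. ∎

### B.2 Proof of Lemma 2

Define the centered vectors
$$
\xi_i=\psi(x_i)D_i-M,\qquad \nu_i=\psi(x_i)(\zeta_{f,i}+\zeta_{Q,i})-M .
$$
Both have norm at most $6$ and covariance at most $16\lambda I$. Also $\mathbb E\|\xi_i\|^2\le\|D\|_h^2$. Since $\|\psi\|=1$, expanding the difference of squares gives
$$
\widehat{\mathcal L}_h(f)-\widehat{\mathcal L}_h(Q)=\frac1n\sum_iD_i(D_i+2\zeta_{Q,i})+(n-1)\|M\|^2+\frac{n-1}n\Big\langle M,\sum_i(\xi_i+\nu_i)\Big\rangle+\frac Sn,
$$
where $S=\sum_{i\ne j}\langle\xi_i,\nu_j\rangle$. Put $\rho=\sqrt{\lambda L}+L/\sqrt n$. Each of the following three bounds holds with probability at least $1-e^{-L}$.

1. The summands of the first term are bounded by $8$ and have variance at most $16\|D\|_h^2$. By Bernstein's inequality, that term is at least $\|D\|_h^2+2\mathbb E_h[D\zeta_Q]-c(\rho\|D\|_h+\rho^2)$.

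2. By Bernstein's inequality, the third term is at least $-c\sqrt n\,\rho\|M\|$.

3. Let $I$ be a uniformly random subset of $\{1,\dots,n\}$. Then
$$S=4\,\mathbb E_I\Big\langle\sum_{i\in I}\xi_i,\sum_{j\notin I}\nu_j\Big\rangle .$$
For fixed $I$ the two sums are independent. Condition on the first sum and apply Fact B to the resulting scalar sum. Then apply Fact B to the first sum. With $p=L$ and Minkowski's inequality, this gives
$$(\mathbb E|S|^L)^{1/L}\lesssim\sqrt n\rho\cdot\sqrt n(\|D\|_h+\rho).$$
Markov's inequality yields $|S|/n\le c\rho(\|D\|_h+\rho)$.

To finish, use $n-1\ge n/2$. By the AM–GM inequality, the cross terms are at most $\tfrac14\|D\|_h^2+\tfrac n4\|M\|^2+c\rho^2$ in total. ∎

### B.3 Proof of Corollary 4

**Duality.** For $\theta=(\theta_1,\dots,\theta_H)$, with $\theta_{H+1}=0$, define
$$
(A\theta)_h=\frac1n\sum_i\psi(x_h^i)\big(\phi(x_h^i)^\top\theta_h-\phi(s_{h+1}^i,\pi)^\top\theta_{h+1}\big),\qquad y_h=\frac1n\sum_i\psi(x_h^i)r_h^i .
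$$
Let $g=(\frac1n\sum_i\phi(s_1^i,\pi),0,\dots,0)$. Objective (5) equals $\|A^\top u-g\|^2+\frac\tau n\|u\|^2$. Its minimizer is $u=A(A^\top A+\frac\tau nI)^{-1}g$. The estimate is therefore $u^\top y=g^\top\hat\theta$, where $\hat\theta$ minimizes
$$
n\|A\theta-y\|^2+\tau\|\theta\|^2=\widehat{\mathcal L}(\theta)+\tau\|\theta\|^2 .
$$

**Error bound.** On the set $\|\theta_h\|,\|\theta_{h+1}\|\le1/2$, both sides of (3) are $O(n)$-Lipschitz. Applying the proof of Theorem 3 to an $n^{-2}$-net at each level extends (3) to this whole set, with the stated $L$.

Let $\Delta=\hat\theta-\theta^\star$ and $t_h=1+4\|\Delta_h\|+4\|\Delta_{h+1}\|$. Inequality (3) at level $h$ applies to $\theta^\star+\Delta/t_h$. The loss is convex and the Bellman error is linear in $\Delta$, so
$$
\widehat{\mathcal L}_h(\hat\theta)-\widehat{\mathcal L}_h(\theta^\star)\ge\frac{\|e_{\hat\theta}\|_h^2}{4t_h}-c\beta t_h .
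$$
Summing over $h$, and using the optimality of $\hat\theta$ and $\tau\ge\beta$, gives
$$
\sum_h\frac{\|e_{\hat\theta}\|_h^2}{4t_h}+\tau\|\hat\theta\|^2\lesssim\tau\sum_ht_h\lesssim\tau\big(H+\sqrt H\|\hat\theta\|\big).
$$
It follows that $\|\hat\theta\|\lesssim\sqrt H$ and $\sum_ht_h\lesssim H$. By Cauchy–Schwarz, $\sum_h\|e_{\hat\theta}\|_h\lesssim H\sqrt\tau$.

Telescoping as in Theorem 3 gives $|J_{\hat\theta}-J(\pi)|\lesssim H\sqrt{C^\pi\tau}$. By Fact B, with probability at least $1-e^{-L}$, replacing the mean initial feature by its empirical average costs at most $c\|\hat\theta\|\sqrt\beta\lesssim\sqrt{H\tau}$. ∎

### B.4 Proof of Corollary 5

For a fixed greedy policy, the level-$h$ occupancy depends only on earlier fields. Apply Lemma 1 to every triple of level, candidate and greedy policy. Then apply Lemma 2 to each batch, conditionally on the MDP and on earlier batches. This establishes (3) for all $T$ batches.

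Hence $Q$ is never discarded. Write $d_h^t=d_h^{\pi_{f_t}}$ and $e_t=e_{f_t}$. Since $f_t$ survived every earlier round,
$$
\sum_h\mathbb E_{d_h^j}[e_t^2]\le8c_0H\beta\qquad\text{for all }j<t.
$$
Optimism and telescoping give $J(\pi^\star)-J(\pi_{f_t})\le\sum_h\mathbb E_{d_h^t}|e_t|+2\sqrt\beta$.

Let $m_h^t=\max_{j<t}d_h^j$ pointwise, with $m_h^1=0$. Split $d_h^t$ into $\min(d_h^t,m_h^t)$ and $m_h^{t+1}-m_h^t$. Cauchy–Schwarz and $|e_t|\le2$ give
$$
\mathbb E_{d_h^t}|e_t|\le\Big(\sum_{j<t}\mathbb E_{d_h^j}[e_t^2]\Big)^{1/2}+2\sum_x\big(m_h^{t+1}(x)-m_h^t(x)\big).
$$
The first term sums over $h$ to $O(H\sqrt{T\beta})$. The second telescopes over $t$ to at most $2C_{\rm cov}$ for each $h$. ∎

### B.5 Frequent State-Action Pairs

Fix a set $\mathcal K$ of $K$ pairs at level $h$. Set $\psi=0$ on $\mathcal K$, and require Assumptions 1 and 2 only for this modified map. The proofs of Lemmas 1 and 2 apply with $D$ set to zero on $\mathcal K$. They give (3) for the part of $e_f$ outside $\mathcal K$.

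Add $\frac1n\|\Pi\zeta_f\|^2$ to the loss, where $\Pi$ projects $\mathbb R^n$ onto the span of the vectors $(\mathbf 1\{x_i=x\})_i$ for $x\in\mathcal K$. Conditionally on the $x_i$, Fact B gives $\|\Pi(\zeta_f-e_f)\|^2\lesssim K+L^2$ with probability at least $1-e^{-L}$, for each $f$, including $Q$. The added loss of $f$ minus that of $Q$ is therefore at least
$$
\frac1{2n}\sum_{i:\,x_i\in\mathcal K}e_f(x_i)^2-\frac{c(K+L^2)}n\ \ge\ \frac14\|e_f\mathbf 1_{\mathcal K}\|_h^2-\frac{c(K+L^2)}n .
$$
The last step holds with probability at least $1-e^{-L}$ by Bernstein's inequality. Adding the two parts, and increasing $L$ by a constant, proves (3) with $\beta+K/n$ in place of $\beta$. ∎

## Appendix C. Proof of Theorem 6

We construct two random families of instances, called worlds and indexed by $\omega\in\{+1,-1\}$. There is a single action.

**Candidates.** A level-2 state consists of an outcome $y=(v,u)\in\{\pm1\}\times\{0,1\}$ and a label in $\{1,\dots,k\}$. The label is always drawn uniformly and independently. Level 1 has $k$ cells of $N$ states each, where $N$ is a large multiple of $8$. The map $\psi$ indicates the cell or the label.

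Let $\mu_1$ be uniform, and let $\mu_2$ be uniform on the states with $u=0$. Then $\lambda=1/k$. The candidate $f^\omega$ equals $\omega\epsilon$ at level 1, and at level 2 it equals
$$
V_\omega(v,u)=\epsilon(7v+2\omega u).
$$
In world $\omega$ we take $Q=f^\omega$, so $J=\omega\epsilon$. All rewards lie in $\{\pm1\}$, with the means required by Definition 1. These means are at most $10\epsilon\le1/2$ in absolute value. The level-2 data have the same law in both worlds.

**Transitions.** Group the outcomes into two pairs:
$$
y_+^{\rm hi}=(1,1),\quad y_+^{\rm lo}=(-1,0),\qquad y_-^{\rm hi}=(1,0),\quad y_-^{\rm lo}=(-1,1).
$$
In either world, $V_\omega(y_\omega^{\rm hi})-V_\omega(y_\omega^{\rm lo})=16\epsilon$. Perturbation (1) turns a fair coin on pair $\omega$ into one with probabilities $\frac12\pm t$, where
$$
t=\tfrac12\tanh(8\epsilon\sigma z),\qquad z\sim N(0,1).
$$
Let $s^2=\mathbb Et^2$, so that $s^2\le16\sigma^2\epsilon^2\le1/25$. Let $m=1/(8(1-4s^2))$, so that $m\le1/6$.

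In world $\omega$, let $t_j^\omega$ be the value of $t$ that the perturbation produces in cell $j$. Before the perturbation, the adversary draws independent copies $t_j^{-\omega}$ of $t$. It gives the states of cell $j$ hidden types with the following frequencies.

| Type | Frequency |
|---|---|
| Fair coin on pair $\omega$ | $m$ |
| Deterministic to $y_\omega^{\rm hi}$, or to $y_\omega^{\rm lo}$ | $\frac14-\frac m2$ each |
| Deterministic to $y_{-\omega}^{\rm hi}$ | $\frac14+mt_j^{-\omega}$ |
| Deterministic to $y_{-\omega}^{\rm lo}$ | $\frac14-mt_j^{-\omega}$ |

Precisely, a uniformly random set of $N/8$ states in each cell is *planted*. Planted states move deterministically to the member of pair $\omega$ with $u=0$. The other states receive independent types, with probabilities chosen to give the tabulated expected frequencies. This is possible because $\frac14-\frac m2\ge\frac18$. The initial distribution is uniform on the planted states. Thus $C^\pi\le8$ for every outcome of the perturbation.

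**Removing state names.** Fix $n$ and let $N\to\infty$. With probability tending to one, the $n$ initial states and the $n$ level-1 data states are all distinct. By symmetry within cells, their names then reveal only their cells. The types of the data states converge in total variation to independent draws from the table. The cells of the initial states are uniform in both worlds.

Up to $o(1)$ in total variation, the informative data are therefore $n$ triples $(j,r,y)$. These are i.i.d. given the variables $(t_j^+,t_j^-)_j$, which have the same law in both worlds.

**Comparing the worlds.** Fix a cell and drop its index. In both worlds the outcome has the law
$$
p(y_\pm^{\rm hi})=\tfrac14+mt^\pm,\qquad p(y_\pm^{\rm lo})=\tfrac14-mt^\pm .
$$
Each of these probabilities is at least $1/6$. It remains to compare $a_\omega(y)=\mathbb E_\omega[r\,\mathbf 1\{\text{outcome}=y\}]$. The mean reward at $x$ is $\omega\epsilon-\widetilde PV_\omega(x)$, so
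$$
a_\omega(y)=\big(\omega\epsilon-V_\omega(y)\big)p(y)+\mathbb E_x\Big[\widetilde P(y|x)\big(V_\omega(y)-\widetilde PV_\omega(x)\big)\Big].
$$
Only the coin type contributes to the last term. The contribution is $\epsilon\gamma^\omega$ at $y_\omega^{\rm hi}$, is $-\epsilon\gamma^\omega$ at $y_\omega^{\rm lo}$, and is zero elsewhere. Here
$$
\gamma^\omega=16m\big(\tfrac14-(t^\omega)^2\big)=\tfrac12-16m\big((t^\omega)^2-s^2\big).
$$
The first term of $a_+-a_-$ is $2\epsilon(1-2u)p(y)$. At each of the four outcomes the constant parts cancel, leaving
$$
a_+(y)-a_-(y)=\epsilon m\big(\pm2t\pm16(t^2-s^2)\big).\tag{7}
$$
In (7), $t$ is the parameter of the pair containing $y$, and the signs depend only on $y$. This difference has mean zero. Since $|t|\le1/2$, its second moment is $O(\epsilon^2s^2)=O(\sigma^2\epsilon^4)$.

**Conclusion.** We bound the total variation distance between the worlds in two ways.

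1. Reveal all the $t_j^\pm$ to the estimator. Given the outcome, the reward is a sign with mean in $[-1/2,1/2]$. The KL divergence per sample is therefore $O(\sum_y(a_+(y)-a_-(y))^2)$. By (7) and Pinsker's inequality, the distance is $O(\sqrt{n\sigma^2\epsilon^4})$.

2. With probability at least $1-n^2/k$, no two triples share a cell. On this event each triple has its own independent $t^\pm$. Since (7) has mean zero, the two worlds then give the same law. The distance is at most $n^2/k$.

For small $c$ and large $N$, one of these bounds makes the distance at most $1/3$. The two returns differ by $2\epsilon$. So in one world the estimator errs by at least $\epsilon$ with probability at least $1/3$. The adversary's random choices are independent of the perturbation, so averaging over them yields a fixed unperturbed instance with the same failure probability. ∎
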